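\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\op}{o_{\prec}(1)}

\begin{document}
\title{\bf Neural Collapse under Cross-entropy Loss with Many Imbalanced Classes:
Dimension and Explicit Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep classifier trained for a long time tends to map each class to a single feature vector. This phenomenon, neural collapse, is commonly studied through the unconstrained feature model. For the cross-entropy loss and imbalanced data, Hong and Ling proved that the global minimizer has one block for each distinct class size, and they determined its phases when there are two sizes. We describe the minimizer with no restriction on the number of distinct sizes. Let $r$ be the number of classes with $\sqrt{n_k}>N\lambda_Z$, where $n_k$ is the class size, $N$ the sample size and $\lambda_Z$ the weight decay. Our one hypothesis is that $r$ is large. For $K$ classes with bounded imbalance or Zipf frequencies, a fixed bias penalty and $\lambda_Z$ not extremely small, a power of $\log K$ suffices. We prove that (a) the minimizer has rank $r-1$ or $r$, however close the class sizes are to the threshold; (b) its logits and Gram matrices are given, up to a quantified error, by one explicit Lyapunov equation; (c) for regular size profiles, the angles follow a square-root law that differs from the known geometries; and (d) the rank law fails for four class sizes if the bias is penalized too weakly.
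\end{abstract}

\section{Introduction}

Papyan, Han and Donoho~\cite{PHD20} found that the last layer of a deep network becomes very regular at the end of training on balanced data. The features of each class merge ($\mathcal{NC}_1$), the class means form a simplex equiangular tight frame, or ETF ($\mathcal{NC}_2$), and the classifiers align with the means ($\mathcal{NC}_3$). The unconstrained feature model (UFM)~\cite{MPP20,FHLS21,ZDZ21}, in which the features are free variables, reproduces all three properties.

For imbalanced data and the regularized cross-entropy loss, the closest work is that of Hong and Ling~\cite{HL24}. Their main theorem gives $\mathcal{NC}_1$ and shows that classes of equal size play symmetric roles. When there are exactly two class sizes, they also find how the rank of the minimizer depends on the weight decay. Long-tailed data, however, have many classes of many sizes. If all sizes are distinct, the symmetry places no constraint on the class means. This leaves three questions.
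\begin{enumerate}[~~~(a)]
\item How many dimensions does the minimizer use?
\item What are its logits, norms and angles?
\item Does the two-size picture extend to all parameter values?
\end{enumerate}

We answer (a) and (b) when many classes lie above the regularization threshold, and we answer (c) in the negative. Our contributions are as follows. (i) The classifiers above the threshold are affinely independent and span all the others. This statement is exact and needs no gap between the class sizes (Theorem~\ref{thm:main}(a)). (ii) We give an explicit approximation of the minimizer with an error bound in Frobenius norm (Theorem~\ref{thm:main}(c),(d)). (iii) We deduce that the cosine between two large classes is asymptotically proportional to $-(n_jn_k)^{1/4}$ (Corollary~\ref{cor:sqrt}). (iv) We show that some hypothesis on the bias penalty is necessary (Theorem~\ref{thm:counter}).

\subsection{Notation}
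We write $e_k$ for the coordinate vectors, $\one$ for the all-ones vector, $\one_{\mathcal I}$ for the indicator of a set $\mathcal I$, and $C=I-\one\one^\top/K$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Scalar functions act entrywise, except for the matrix exponential in~\eqref{def:G}.

\subsection{Organization}
Section~\ref{s:prelim} recalls the model and earlier work. Section~\ref{s:main} states the results, and Section~\ref{s:proof} proves them. The paper contains no experiments.

\section{Preliminaries}\label{s:prelim}

\subsection{Unconstrained feature model}
There are $K$ classes of sizes $n_1\ge\dots\ge n_K\geq 1$. Put $N=\sum_kn_k$ and $D=\diag(n_1,\dots,n_K)$. With $\ell(z,e_k)=\log\sum_je^{z_j}-z_k$, the model is
\begin{equation}\label{eq:ufm}
\min_{W,H,b}\ \frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\ell(W^\top h_{ki}+b,e_k)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2 .
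\end{equation}
Here $W=[w_1,\dots,w_K]\in\RR^{d\times K}$, $H=[h_{ki}]\in\RR^{d\times N}$, and the penalties are positive. We allow $\lambda_b=\infty$, which means $b=0$. Unless stated otherwise, $d\ge K$. Then~\eqref{eq:ufm} is equivalent to a convex program in $Z=W^\top H$ and $b$, in which the penalties on $W$ and $H$ are replaced by $\lambda_Z\|Z\|_*$ with $\lambda_Z=\sqrt{\lambda_W\lambda_H}$~\cite{RFP10,ZDZ21}. The optimal factors satisfy
\begin{equation}\label{eq:gram}
W^\top W=\sqrt{\lambda_H/\lambda_W}\,(ZZ^\top)^{1/2},\qquad H^\top H=\sqrt{\lambda_W/\lambda_H}\,(Z^\top Z)^{1/2},
\end{equation}
with matrix square roots.

\subsection{Neural collapse}
We use one result of Hong and Ling. Theorem numbers refer to the arXiv version of~\cite{HL24}.

\begin{theorem}[{\cite[Theorem 3.1]{HL24}}]\label{thm:HL}
The optimal $(Z,b)$ is unique, and $h_{ki}=\bar h_k$ for all $i$. Let $\bar H=[\bar h_1,\dots,\bar h_K]$ and $\bar Z=W^\top\bar H=[\bar z_1,\dots,\bar z_K]$. Then $(\bar Z,b)$ is invariant under every relabeling of the classes that preserves their sizes.
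\end{theorem}
Their averaging proof applies equally when $b=0$ is imposed.

\paragraph{Cross-entropy loss.}
Minority collapse, the merging of small classes, was discovered in~\cite{FHLS21}. Suppose that $k_A\ge2$ classes have size $n_A$ and $k_B\ge2$ classes have size $n_B<n_A$. By~\cite[Theorem 3.2]{HL24}, the rank of $\bar Z$ is $K-1$ for $N\lambda_Z<\sqrt{n_B}$, is $k_A$ or $k_A-1$ between $\sqrt{n_B}$ and $\sqrt{n_A}$, and is zero beyond. The entries are determined implicitly by nonlinear equations. For fixed $K$ and vanishing regularization, $\bar Z$ becomes proportional to $C$. This is the SELI geometry of~\cite{TKV22}; see also~\cite[Theorem 3.4]{HL24}.

\paragraph{Models solved for all class sizes.}
With the squared loss, the problem reduces to singular value thresholding. Without bias, class $k$ survives exactly when $\sqrt{n_k}>N\lambda_Z$~\cite{DNT23}. With a free bias, Liu~\cite{Liu24} showed that the thresholds interlace the numbers $\sqrt{n_k}$. Our rank law is the cross-entropy counterpart of that result. Dang et al.~\cite{DTN24} solved the bias-free cross-entropy model under the extra constraint $H\ge0$. There the class means are orthogonal, and $\bar z_k$ is an explicit multiple of $Ce_k$. We know of no formula or rank theorem for~\eqref{eq:ufm} itself with three or more class sizes and nonvanishing regularization.

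\section{Main results}\label{s:main}

\begin{definition}[\bf Head and tail]
Let $s_k=\sqrt{n_k}/(N\lambda_Z)$. The head is $R=\{k:s_k>1\}=\{1,\dots,r\}$, and the tail is $T=\{r+1,\dots,K\}$, which may be empty. Put
\[
\hat s_k=\max(s_k,1),\quad \theta_k=\min(s_k,1),\quad a_k=\log\big(1+K(\hat s_k-1)\big),\quad \gamma_k=K(1-\theta_k).
\]
Let $n_0=\max\{n_K,(N\lambda_Z)^2\}$, $\omega_k=\hat s_k/\hat s_K$, $\Omega=\diag(\omega)$ and $\kappa=\omega_1$.
\end{definition}

Thus $\omega_k=\sqrt{n_k/n_0}$ on the head, while $\omega_k=1$ and $a_k=0$ on the tail. Our estimates depend on
\[
\Lambda=2+\log(Ks_1)+\frac1{\lambda_b}+\frac{n_1+\dots+n_r}{r\,n_0}.
\]
The last term is the \emph{average} imbalance of the head. The sizes of the tail classes are unrestricted.

Let $\cS$ be the space of vectors that are supported on $R$ and have sum zero. Let $\Pi$ be the orthogonal projection onto $\cS$, and put $B=\Pi\Omega^{-1}\Pi$. The positive semidefinite matrix
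\begin{equation}\label{def:G}
G=2\int_0^\infty e^{-tB}\,\Pi\diag(a)\Pi\,e^{-tB}\,dt
\end{equation}
is the unique solution of $GB+BG=2\Pi\diag(a)\Pi$ with $G=\Pi G\Pi$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1>0$ and $c_0\ge8c_1$ such that, if $r\ge\Lambda^{c_0}$, every global minimizer of~\eqref{eq:ufm} has the following properties.
\begin{enumerate}[(a)]
\item {\bf (Dimension)} The vectors $w_1,\dots,w_r$ are affinely independent, and their linear span contains $w_{r+1},\dots,w_K$. In particular,
\[
r-1\le\rank\bar Z=\rank W=\rank H\le r .
\]
\item {\bf (Which value occurs)} The rank is $r-1$ if $\sum_{k\in T}(\gamma_k^{-1}+\gamma_k^{-2})\le r/\Lambda^{c_0}$.
\item {\bf (Each class)} For every $k$, we have $\|\bar z_k-a_ke_k\|\le\Lambda^{c_1}\sqrt{\omega_k/r}$.
\item {\bf (The whole geometry)} Suppose that
\[
\varepsilon^2:=\frac\kappa r\Big(1+\sum_{k\in T}\frac1{\kappa+\gamma_k}\Big)\le1 .
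\]
Then $\|\bar Z-G\Omega^{-1}\|_F\le\Lambda^{c_1}\varepsilon$. Moreover, $\|(\Gamma-G)\Omega^{-1/2}\|_F\le\Lambda^{c_1}\varepsilon$ for both Gram matrices
\[
\Gamma=\sqrt{\frac{\lambda_W}{n_0\lambda_H}}\,W^\top W\qquad\text{and}\qquad\Gamma=\sqrt{\frac{\lambda_H}{n_0\lambda_W}}\,D^{1/2}\bar H^\top\bar HD^{1/2}.
\]
\end{enumerate}
\end{theorem}

To see the range of the theorem, fix $\lambda_b$. Suppose that $n_1/n_K$ is bounded, or that $n_k\propto1/k$ (Zipf's law). Then $\Lambda=O(\log K)$ whenever the tail is nonempty. For large $K$, the theorem therefore covers every $\lambda_Z$ with
\[
e^{-K^{c'}}\sqrt{n_1}\le N\lambda_Z<\sqrt{n_{k_0}},\qquad k_0=\lceil(\log K)^{c}\rceil,
\]
where $c,c'>0$ are absolute constants. If also $\gamma_k\ge\mathrm{const}\cdot(k-r-1)$ on the tail, as for exponential and Zipf profiles, then $\varepsilon^2=O(\kappa\log K/r)$. Up to logarithms, the error in (d) is then $r^{-1/2}$ for bounded imbalance and $r^{-1/4}$ for Zipf's law. This is the total error over all $K^2$ entries.

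For balanced data, $G\Omega^{-1}=a_1C$ is the exact solution given in~\cite[Theorem 3.1(c)]{HL24}. For two sizes, (a) agrees with~\cite[Theorem 3.2]{HL24}. Part (a) also weakens the assumption $d\ge K$: the convex optimum is attained in~\eqref{eq:ufm} for every $d\ge r$, and for no $d\le r-2$.

For regular profiles, the Lyapunov equation has a simple leading term.

\begin{corollary}[\bf Square-root law]\label{cor:sqrt}
Let $K\to\infty$ with $n_1/n_0=O(1)$, $K/r=O(1)$ and $\log s_1+1/\lambda_b\le K^{o(1)}$. Assume that $\#\{k:|s_k-1|\le t\}=O(1+Kt)$ uniformly in $t>0$. Put $L=\log(Ks_1)$, $\pi_k=\sqrt{n_k}/\sum_{i\le r}\sqrt{n_i}$ on the head, and $\pi_k=0$ on the tail. Then
\[
\big\|\bar Z-\diag(a)+L\,\pi\one_R^\top\big\|_F=O(1).
\]
For all but $o(r^2)$ pairs $j,k\in R$,
\[
\bar Z_{jk}\sim-L\pi_j,\qquad \cos(w_j,w_k)\sim\cos(\bar h_j,\bar h_k)\sim-\sqrt{\pi_j\pi_k}.
\]
\end{corollary}

The logit of a wrong label $j$ is thus proportional to $-\sqrt{n_j}$. In the ETF, in SELI and in the nonnegative model of~\cite{DTN24}, it does not depend on $j$. In particular, the equalization of the off-diagonal logits in~\cite[Theorem 3.4]{HL24} is not uniform in $K$. It fails when $K\to\infty$ and the sample size is polynomial in $K$.

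The two-size case and the squared loss both suggest that $\rank\bar Z\in\{r-1,r\}$ for all parameters. This is false.

\begin{theorem}[\bf Weakly penalized bias]\label{thm:counter}
For every large $K$ divisible by $4$, there is a problem with four distinct class sizes, $n_1/n_K\le9$, $s_1\le3$, $r=3K/4$ and $\lambda_b=K^{-2}$, for which $\rank\bar Z\le r-2$.
\end{theorem}

Hence the term $1/\lambda_b$ cannot be deleted from $\Lambda$.

We close with the limits of these results. We have not optimized $c_0$, so Theorem~\ref{thm:main} concerns large $K$ and does not replace the exact two-size analysis of~\cite{HL24} for small $K$. We do not treat $r<\Lambda^{c_0}$. We also do not prove that the rank switches only once between two consecutive thresholds.

\section{Proof}\label{s:proof}

As in~\cite{TKV22,HL24}, we start from the dual certificate of the nuclear norm. We first show that it is close to an explicit matrix. Closeness alone cannot determine the rank, because $a_k$ and $\gamma_k$ may be arbitrarily small. We therefore also compare classes near the threshold with each other, with errors proportional to $a_k$ or $\gamma_k$.

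We write $f\prec g$ or $f=\Op(g)$ if $|f|\le\Lambda^cg$ for an absolute constant $c$ that does not depend on $c_0$. For vectors, this refers to the Euclidean norm. Put
\[
\delta=r^{-1/2},\qquad\eta=r^{-1/8},
\]
and let $\op$ denote a quantity that is $\prec\eta$. Only finitely many such estimates occur. We choose $c_0$ last, so that each $\op$ is below any absolute constant we need. Note that $a_k\le\Lambda$, $\sum_{k\in R}\omega_k^2\le\Lambda r$ and $\kappa\prec\sqrt r$.

\subsection{Basic facts and optimality condition}

Let $\Sigma=\diag(s)$, $\Theta=\diag(\theta)$ and $\rho=\Omega\theta=s/\hat s_K$. By Theorem~\ref{thm:HL} and rescaling, $(\bar Z,b)$ minimizes
\begin{equation}\label{eq:red}
\sum_ks_k^2\,\ell(\bar z_k+b,e_k)+\|\bar Z\Sigma\|_*+\frac{\lambda_b\|s\|^2}2\|b\|^2 .
\end{equation}
This problem makes sense for all positive reals $s_k$. Let $P$ have columns $\mathrm{softmax}(\bar z_k+b)$, and put
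\[
A=(I-P)\Sigma,\qquad X=\bar Z\Theta\Omega,\qquad\beta=1/(\lambda_b\hat s_K)\le\Lambda .
\]
The optimality condition is
\begin{equation}\label{eq:kkt}
\|A\|\le1,\qquad\lag A,X\rag=\|X\|_*,\qquad b=\beta A\rho/\|\rho\|^2 .
\end{equation}
Since $\|\rho\|\ge\|\theta\|\ge\sqrt r$, we have $\|b\|\le\beta/\|\rho\|\prec\delta$.

Take a compact SVD $X=O_1S_XO_2^\top$. Put $U=S_X^{1/2}O_1^\top$, $V=S_X^{1/2}O_2^\top$, $u_k=Ue_k$ and $M=U^\top U$. By~\eqref{eq:kkt}, $AO_2=O_1$ and $A^\top O_1=O_2$. Hence
\begin{equation}\label{eq:UV}
X=U^\top V=MA,\quad V=UA,\quad U=VA^\top,\quad UU^\top=VV^\top,\quad XX^\top=M^2 .
\end{equation}
By~\eqref{eq:gram}, $M$ and $V^\top V$ are the two matrices $\Gamma$ of Theorem~\ref{thm:main}(d). Since $A^\top\one=0$, we have $U\one=0$, $\one^\top\bar Z=0$ and $\one^\top b=0$.

The loss is strictly convex modulo constants, so $P$ is unique, and $P$ determines $b$ and $\bar Z$. After substituting $b=\lambda_b^{-1/2}b'$, the objective~\eqref{eq:red} is jointly continuous and locally uniformly coercive. The minimizer is therefore continuous in $(s,1/\lambda_b)$, including at $1/\lambda_b=0$.

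Define the error matrix $\Xi=[\xi_1,\dots,\xi_K]$ by
\[
K\hat s_kP_{jk}=1+\Xi_{jk}+(e^{a_k}-1)1_{\{j=k\}},
\]
and put $E=\Xi\Theta$. Then $\one^\top\Xi=0$ and $A=C\Theta-E/K$. Thus~\eqref{eq:UV} gives
\begin{equation}\label{eq:stat}
K(V-U\Theta)=-UE,\qquad K(U-V\Theta)=-V\theta\one^\top-VE^\top ,
\end{equation}
and $\|A\|\le1$ gives
\begin{equation}\label{eq:pos}
x^\top Ex=K(\|x\|^2-x^\top Ax)\ge0\quad(x\in\cS).
\end{equation}
Since $\|C\Theta\|\le1$, we also have
\begin{equation}\label{eq:neg}
\lag X,E\rag=K(\lag X,C\Theta\rag-\|X\|_*)\le0 .
\end{equation}

\subsection{Estimates on the dual certificate}

Lemmas~\ref{lem:frob}--\ref{lem:tail} are proved under the assumption
\begin{equation}\label{eq:boot}
\|\Xi\|_{\max}\le\eta .
\end{equation}
Lemma~\ref{lem:cont} then removes it by the standard continuity method. Put
\begin{gather*}
\Delta=\log(1+\Xi),\qquad \phi(t)=t-\log(1+t),\qquad F=\phi(\Xi)\Theta,\\
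\tilde a_k=\log\Big(1+\frac{e^{a_k}-1}{1+\Xi_{kk}}\Big),\qquad m_k=\tilde a_k\omega_k,\qquad\bar e=\one_R/r .
\end{gather*}
We have $|F_{jk}|\le|\Xi_{jk}||E_{jk}|$, and $\phi$ is $2\eta$-Lipschitz on $[-\eta,\eta]$. Differentiating in $\Xi_{kk}$ gives $|\tilde a_k-a_k|\le2a_k|\Xi_{kk}|$. Taking the logarithm of $P$ and centering its columns yields
\begin{equation}\label{eq:log}
\bar Z+b\one^\top=C(\diag(\tilde a)+\Delta),\qquad X=C\diag(m)+(E-CF)\Omega-b\rho^\top .
\end{equation}

\begin{lemma}\label{lem:frob}
We have $\|E\Omega^{1/2}\|_F\prec1$ and $\|M\|=\|X\|\prec\kappa$. In particular, $\|M\|/K=\op$.
\end{lemma}
\begin{proof}
Write $X-\Pi\diag(m)\Pi=(E-CF)\Omega+Y$. By~\eqref{eq:log}, $\|Y\|_F\le4\delta\|m\|+\beta\prec1$. Take the inner product with $E=CE$. By~\eqref{eq:pos} and~\eqref{eq:neg},
\[
0\ge(1-\eta)\|E\Omega^{1/2}\|_F^2-\|Y\|_F\|E\|_F .
\]
As $\Omega\succeq I$, the first bound follows. The second follows from~\eqref{eq:log}.
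\end{proof}

\begin{lemma}[\bf Head classes]\label{lem:head}
Let $k\in R$ and $p_k=r-k+1$.
\begin{enumerate}[(a)]
\item $\|\xi_k\|\prec\sqrt{\omega_k}\,\delta$, $\ \|E^\top e_k\|\prec\omega_k\delta$, and $|\tilde a_k-a_k|\prec\omega_k\delta^2$.
\item If $a_k\le1$, then $\|E(e_k-e_r)\|+\|E^\top(e_k-e_r)\|\prec a_k/\sqrt{p_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\in R$, define the seminorm
\[
\cN_j(x)=\big(\omega_j\|Ex\|^2+\|\Omega^{1/2}E^\top x\|^2\big)^{1/2},
\]
and define $\cN_j'$ in the same way with $F$ in place of $E$. Let $x\in\cS$ and
\[
\epsilon=\|(\diag(m)-m_jI)x\|+\|(\Omega-\omega_jI)x\|+\delta|\rho^\top x| .
\]
Apply the two identities~\eqref{eq:stat} to $x$, pair them with $Vx$ and $Ux$ respectively, and add. This gives
\[
\lag Xx,Ex\rag+\lag X^\top x,E^\top x\rag=-K\|(U-V)x\|^2\le0 .
\]
By~\eqref{eq:kkt}, $b^\top x=\beta(\rho^\top x-\rho^\top E^\top x/K)/\|\rho\|^2$. So~\eqref{eq:log} and Lemma~\ref{lem:frob} give
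\begin{align*}
Xx&=m_jx+\omega_j(E-CF)x+\Op(\epsilon),\\
X^\top x&=m_jx+\Omega(E-F)^\top x+\Op(\epsilon+\|E^\top x\|/K).
\end{align*}
Hence $\cN_j(x)^2+2m_jx^\top Ex\prec(\epsilon+\cN_j'(x)+\cN_j(x)/K)\,\cN_j(x)$. Both terms on the left are nonnegative by~\eqref{eq:pos}. Therefore
\begin{equation}\label{eq:test}
\cN_j(x)^2+m_jx^\top Ex\prec(\epsilon+\cN_j'(x))^2 .
\end{equation}

(a) Take $j=k$ and $x=e_k-\bar e$. The $k$-th coordinates of the first two vectors in $\epsilon$ vanish, so $\epsilon\prec\omega_k\delta$. Also $\cN_k(\bar e)+\cN_k'(\bar e)\prec\sqrt{\omega_k}\,\delta$ and $\cN_k'(e_k)\le\eta\,\cN_k(e_k)$. By~\eqref{eq:test},
\[
\cN_k(e_k)\le\Op(\omega_k\delta)+\op\,\cN_k(e_k).
\]
This proves the first two bounds. They imply $x^\top Ex=\Xi_{kk}+\Op(\omega_k\delta^2)$, while~\eqref{eq:test} gives $\tilde a_kx^\top Ex\prec\omega_k\delta^2$. So $a_k\Xi_{kk}\prec\omega_k\delta^2$, which proves the third bound.

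(b) Let $\mathcal I=\{k,\dots,r\}$. For $j\in \mathcal I$ we have $1\le\omega_j\le s_j\le1+2a_k/K$ and $0\le m_j\prec a_k$. In particular, $\cN_j$ and $\cN_r$ agree up to a factor of $2$, as do $\cN'_j$ and $\cN_r'$. Take $x_j=e_j-\one_{\mathcal I}/p_k$, for which $\epsilon\prec a_k/\sqrt{p_k}$. Let $\mathcal D=\max_{i,j\in \mathcal I}\cN_r(e_i-e_j)$. The vector $x_j$ is an average of differences $e_j-e_i$, so the Lipschitz bound on $\phi$ gives $\cN_r'(x_j)\le2\eta\mathcal D$. By~\eqref{eq:test},
\[
\mathcal D\le2\max_{j\in \mathcal I}\cN_r(x_j)\le\Op(a_k/\sqrt{p_k})+\op\,\mathcal D .\qedhere
\]
\end{proof}

\begin{lemma}[\bf Tail classes]\label{lem:tail}
Let $k\in T$, and let $o=r+1$ be the largest tail class.
\begin{enumerate}[(a)]
\item $\|Me_k\|+\|\xi_k\|+\|E^\top e_k\|\prec\delta$.
\item $K(1-\theta_k^2)u_k=Uy_k$ for a vector $y_k$ with $\|y_k\|\prec\delta$.
\item $\|M(e_k-e_o)\|+\|\xi_k-\xi_o\|+\|E^\top(e_k-e_o)\|\prec\gamma_k$, and $b_k-b_o\prec\delta\gamma_k/K$.
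\end{enumerate}
\end{lemma}
\begin{proof}
We record three identities. First, \eqref{eq:stat} and~\eqref{eq:log} give
\begin{equation}\label{eq:col}
\bar z_k=Me_k-M\xi_k/K,\qquad Me_k+b=\xi_k+\big[M\xi_k/K-C\phi(\xi_k)\big].
\end{equation}
As a function of $\xi_k$, the bracket vanishes at zero and is $\op$-Lipschitz. Second, row $k$ of~\eqref{eq:log} reads
\begin{equation}\label{eq:row}
\Theta\Delta^\top e_k=\Omega^{-1}X^\top e_k+b_k\theta+(\tilde a+\Theta\Delta^\top\one)/K .
\end{equation}
The last term is $\Op(\delta)$ and does not depend on $k$. Third, applying~\eqref{eq:stat} to $\bar e$ and adding gives $-V\theta=UE\bar e+VE^\top\bar e$. Eliminating $Ve_k$ from column $k$ of~\eqref{eq:stat} then gives
\begin{equation}\label{eq:tail}
K(1-\theta_k^2)u_k+\theta_k^2U\xi_k+VE^\top e_k=UE\bar e+VE^\top\bar e .
\end{equation}

(a) Let $\mu=\|Me_k\|=\|X^\top e_k\|$. By~\eqref{eq:kkt},
\[
|b_k|\,\|\theta\|\le\beta(1/\|\rho\|+K^{-1/2}+\|E\|/K)\prec\delta .
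\]
So~\eqref{eq:row} gives $E^\top e_k=D_1\Omega^{-1}X^\top e_k+\Op(\delta)$, where $D_1$ is diagonal with entries in $[1/2,2]$. Pair~\eqref{eq:tail} with $u_k$. The right side is $\Op(\delta)\mu$. On the left, we have
\[
K\|u_k\|^2\ge\mu^2,\qquad\lag Me_k,\xi_k\rag\ge\mu^2/2-\Op(\delta)\mu,\qquad\lag X^\top e_k,E^\top e_k\rag\ge-\Op(\delta)\mu .
\]
These follow from $\|M\|\le K$, from~\eqref{eq:col}, and from the formula for $E^\top e_k$, respectively. Hence $\mu\prec\delta$. The bounds on $\xi_k$ and $E^\top e_k$ follow from the same two formulas.

(b) This follows from (a), \eqref{eq:tail} and $V=UA$.

(c) Let $x=e_k-e_o$ and $\mu=\|Mx\|=\|X^\top x\|$. Note that $\gamma_o\le\gamma_k$. By~\eqref{eq:kkt},
\begin{equation}\label{eq:bx}
|b^\top x|\,\|\rho\|\le\beta(2\gamma_k+\|E^\top x\|)/K .
\end{equation}
By~\eqref{eq:row} and the mean value theorem, $E^\top x=D_2(\Omega^{-1}X^\top x+(b^\top x)\theta)$, where $D_2$ is diagonal with entries in $[1/2,2]$. Thus
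\[
\|E^\top x\|\le3\mu+\gamma_k,\qquad\lag X^\top x,E^\top x\rag\ge-\op\,\mu(\mu+\gamma_k).
\]
By~\eqref{eq:col}, $\|\xi_k-\xi_o-Mx\|\le\mu/2$. The left side of~\eqref{eq:tail} equals $U\xi_k+VE^\top e_k+(1-\theta_k^2)U(Ke_k-\xi_k)$, and its right side does not depend on $k$. Subtract the identities for $k$ and $o$, and pair with $Ux$:
\[
\lag Mx,\xi_k-\xi_o\rag+\lag X^\top x,E^\top x\rag\le6\gamma_k\mu .
\]
Hence $\mu\prec\gamma_k$. With~\eqref{eq:bx}, all the claims follow.
\end{proof}

\begin{lemma}\label{lem:cont}
If $r\ge\Lambda^{c_0}$, then~\eqref{eq:boot} holds. Moreover, $\|\Xi\|_{\max}\prec\sqrt\kappa\,\delta\prec\delta^{1/2}$.
\end{lemma}
\begin{proof}
Under~\eqref{eq:boot}, the second claim follows from Lemmas~\ref{lem:head}(a) and~\ref{lem:tail}(a). Since $\delta^{1/2}=\eta^2$, it implies $\|\Xi\|_{\max}\le\eta/2$.

For $t\in[0,1]$, replace $s_k$ by $1+t(s_k-1)$ on the head, and replace $1/\lambda_b$ by $t/\lambda_b$. For $t>0$ the head is unchanged, and none of $a_k$, $\omega_k$, $1/\lambda_b$ increases. The lemmas therefore apply with the same $\Lambda$ and $r$. So $\|\Xi(t)\|_{\max}\notin(\eta/2,\eta]$ for every $t\in(0,1]$. At $t=0$, the point $\bar Z=0$, $b=0$ satisfies~\eqref{eq:kkt} with $A=C\Theta$, so $\Xi(0)=0$. By continuity, $\|\Xi(1)\|_{\max}\le\eta/2$.
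\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Theorem~\ref{thm:main}(a): affine independence.}
For $k\in R$, put
\[
d_k=\begin{cases}\min(a_k/\sqrt{p_k},\,\delta),&a_k\le1,\\ \omega_k\delta,&a_k>1,\end{cases}\qquad d_k'=\min(d_k,\delta^{1/2}).
\]
In this paragraph, all indices lie in $R$, and $\Delta$ denotes its $R\times R$ block. By Lemmas~\ref{lem:head} and~\ref{lem:cont}, rows $k$ and $r$ of $\Delta$ differ by $\Op(d_k)$ in Euclidean norm and by $\Op(d_k')$ in each entry. The same holds for columns. From $\sum_kp_k^{-1/2}\le2/\delta$ and $\sum_k\omega_k^2\delta^2\le\Lambda$, we get
\begin{equation}\label{eq:d}
d_k'\le a_k,\qquad\frac{d_k'^{\,2}}{a_k}\le\delta^{1/2},\qquad\sum_k\frac{d_k^2}{a_k}\prec1,\qquad\sum_j\frac{d_j'}{a_j}\sum_k\Delta_{jk}^2\prec\sum_j\frac{d_j'}{a_j}\omega_j^2\delta^2\prec\delta^{1/2}.
\end{equation}

Suppose that $Ux=0$ for some nonzero $x\in\cS$. Put $q=\sum_ka_kx_k^2>0$ and $\mu=b^\top x$. By~\eqref{eq:d}, $\sum_k|x_k|d_k\prec\sqrt q$. Since $x^\top\bar Z=0$, equation~\eqref{eq:log} gives
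\begin{equation}\label{eq:ker}
\sum_jx_j\Delta_{jk}=\mu-\tilde a_kx_k .
\end{equation}
As $\sum_jx_j=0$, we may replace $\Delta_{jk}$ here by $\Delta_{jk}-\Delta_{rk}$. Taking the Euclidean norm in $k$ then shows that $\mu\prec\delta\sqrt q$.

Write $\Xi_{jk}=\Delta_{jk}g_{jk}$, where $g_{jk}=g(\Delta_{jk})$ and $g(t)=(e^t-1)/t$. Then $g_{jk}\ge1/2$, and the rows and columns of $(g_{jk})$ satisfy the same difference bounds as those of $\Delta$. Split $\Xi_{jk}=\Delta_{jk}g_{rk}+\Delta_{jk}(g_{jk}-g_{rk})$. Use~\eqref{eq:ker} on the first term. From the second, subtract its value at $k=r$, which contributes nothing because $\sum_kx_k=0$. We obtain
\[
x^\top Ex=-\sum_kg_{rk}\tilde a_kx_k^2+\mu\sum_kx_k(g_{rk}-g_{rr})+J_1+J_2,
\]
where
\[
J_1=\sum_{j,k}x_jx_k\Delta_{jk}(g_{jk}-g_{rk}-g_{jr}+g_{rr}),\qquad J_2=\sum_{j,k}x_jx_k(\Delta_{jk}-\Delta_{jr})(g_{jr}-g_{rr}).
\]
The first term is at most $-q/4$, and the second is $\Op(\delta)q$. The double difference in $J_1$ is $\prec\min(d_j',d_k')\le(d_j'a_k)^{1/2}$. By Cauchy--Schwarz and~\eqref{eq:d},
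\[
J_1\prec q\Big(\sum_{j,k}\frac{d_j'}{a_j}\Delta_{jk}^2\Big)^{1/2}\prec\delta^{1/4}q,\qquad
J_2\prec\sum_k|x_k|d_k\Big(\sum_jx_j^2d_j'^{\,2}\Big)^{1/2}\prec\delta^{1/4}q .
\]
Since $\delta^{1/4}=\eta$, we get $x^\top Ex\le(-1/4+\op)q<0$. This contradicts~\eqref{eq:pos}.

\paragraph{Theorem~\ref{thm:main}(a): the head spans the tail.}
It suffices to show that a vector $x=U^\top\zeta$ that vanishes on $R$ is zero. We may assume $T\neq\emptyset$. In this paragraph, $j$ and $k$ lie in $T$, and $o=r+1$. Put
\[
q=K\sum_k(1-\theta_k^2)x_k^2\ge\sum_k\gamma_kx_k^2 .
\]
We have $\one^\top x=0$, and $\|A^\top x\|=\|V^\top\zeta\|=\|x\|$ by~\eqref{eq:UV}. Since $A^\top x=\Theta x-E^\top x/K$, this says
\begin{equation}\label{eq:zero}
0=q+2x^\top E\Theta x-\|E^\top x\|^2/K .
\end{equation}
By Lemma~\ref{lem:tail}(a),(c),
\[
\|E^\top x\|\le\sum_k|x_k|\|E^\top(e_k-e_o)\|\prec\sum_k|x_k|\sqrt{\delta\gamma_k}\le\sqrt{\delta Kq}.
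\]
So the last term of~\eqref{eq:zero} is $\op\,q$.

For the middle term, we compare $1+\Xi_{jk}$ with a positive semidefinite kernel. By~\eqref{eq:log}, \eqref{eq:col} and $\one^\top\xi_k=0$,
\[
\Delta_{jk}=b_j+M_{jk}+\tau_{jk}/K,\qquad\tau_{jk}=-\lag Me_j,\xi_k\rag-\one^\top\phi(\xi_k).
\]
Put $\mathcal K_{jk}=e^{b_o+M_{jk}}$ and $\mathcal E_{jk}=\mathcal K_{jk}(e^{\tau_{jk}/K}-1)$. The matrix $\mathcal K$ is positive semidefinite by the Schur product theorem, and its entries are $1+\op$. Let $x_j'=e^{b_j-b_o}x_j$ and $x_k''=\theta_k^2x_k$. Since $\one^\top x=0$,
\[
x^\top E\Theta x=\sum_{j,k}x_j(1+\Xi_{jk})\theta_k^2x_k=x'^\top(\mathcal K+\mathcal E)x'' .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:tail}(c),
\[
\|x''-x\|_1\le\sqrt q,\qquad\|x'-x\|_1\prec\frac\delta K\sum_k\gamma_k|x_k|\le\delta\sqrt q .
\]
Therefore
\[
x'^\top\mathcal Kx''\ge-\tfrac14(x'-x'')^\top\mathcal K(x'-x'')\ge-(\tfrac14+\op)q .
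\]

By Lemma~\ref{lem:tail}(a),(c), we have $\tau_{jk}\prec\delta$, $\tau_{jk}-\tau_{ok}\prec\delta\gamma_j$, $\tau_{jk}-\tau_{jo}\prec\delta\gamma_k$ and $\mathcal K_{jk}-\mathcal K_{ok}\prec\gamma_j$. So $K\mathcal E$ satisfies the same three bounds as $\tau$. Write
\[
\mathcal E_{jk}=\mathcal E_{oo}+(\mathcal E_{jo}-\mathcal E_{oo})+(\mathcal E_{ok}-\mathcal E_{oo})+(\mathcal E_{jk}-\mathcal E_{jo}-\mathcal E_{ok}+\mathcal E_{oo}).
\]
The four terms are $\Op(\delta/K)$ times $1$, $\sqrt{\gamma_j}$, $\sqrt{\gamma_k}$ and $\sqrt{\gamma_j\gamma_k}$, respectively. Hence
\[
x'^\top\mathcal Ex''\prec\frac\delta K\Big(|\one^\top x'|+\sum_j\sqrt{\gamma_j}\,|x_j'|\Big)\Big(|\one^\top x''|+\sum_k\sqrt{\gamma_k}\,|x_k''|\Big)\prec\delta q .
\]
Now~\eqref{eq:zero} gives $0\ge(1/2-\op)q$, so $q=0$. Thus $x$ is supported on classes with $\gamma_k=0$. For these, $Me_k=Me_o$ by Lemma~\ref{lem:tail}(c), so $Mx=0$. Since $x$ lies in the range of $M$, we conclude that $x=0$.

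\paragraph{Theorem~\ref{thm:main}(b).}
Suppose the rank is $r$. By (a), $u_1,\dots,u_r$ form a basis, so some $x=U^\top\zeta$ equals $1$ on $R$. Since $\one^\top x=0$, we have $\sum_{k\in T}x_k=-r$. Lemma~\ref{lem:tail}(b) gives $x_k\prec\delta\|x\|/\gamma_k$ on $T$. By the hypothesis, $\sum_{k\in T}x_k^2\le\|x\|^2/2$, so $\|x\|^2\le2r$. Then $r\prec\sum_{k\in T}\gamma_k^{-1}\le r/\Lambda^{c_0}$, which is false for large $c_0$.

\paragraph{Theorem~\ref{thm:main}(c).}
By~\eqref{eq:log},
\[
\|\bar z_k-a_ke_k\|\le|\tilde a_k-a_k|+\tilde a_k/\sqrt K+2\|\xi_k\|+\|b\| .
\]
This is $\prec\sqrt{\omega_k}\,\delta$ by Lemmas~\ref{lem:head}(a) and~\ref{lem:tail}(a).

\paragraph{Theorem~\ref{thm:main}(d).}
By Lemmas~\ref{lem:frob} and~\ref{lem:tail}(a),(b), we have $\|Me_k\|\prec\delta\kappa/(\kappa+\gamma_k)$ on $T$. Hence
\begin{equation}\label{eq:tailsum}
\sum_{k\in T}\|Me_k\|^2\prec\delta\sum_{k\in T}\|Me_k\|\prec\varepsilon^2 .
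\end{equation}
Let $M'=\Pi M\Pi$. From $M\one=0$ and $X=MA$, we get $M(I-\Pi)=\sum_{k\in T}Me_k(e_k-\bar e)^\top$ and
\[
X-M'=M(I-\Pi)+(I-\Pi)M\Pi-M(I-\Theta)-ME/K .
\]
Both $E$ and $E^\top$ map $\bar e$ and each $e_k$, $k\in T$, to vectors of norm $\Op(\delta)$. Also $\|M\|/K\prec\varepsilon^2$. So~\eqref{eq:tailsum} and $\varepsilon\le1$ give
\begin{equation}\label{eq:close}
\|M-M'\|_F+\|X-M'\|_F\prec\varepsilon,\qquad\lag X-M',E\rag\prec\varepsilon^2 .
\end{equation}

Put $Y=M'-G$, a symmetric matrix with $Y=\Pi Y\Pi$. Since $G\succeq0$, inequality~\eqref{eq:pos} gives $\lag G,E\rag\ge0$. With~\eqref{eq:neg} and~\eqref{eq:close}, this yields $\lag Y,E\rag\le\Op(\varepsilon^2)$. On the other hand, \eqref{eq:log} says
\[
E=X\Omega^{-1}-C\diag(\tilde a)+CF+b\theta^\top .
\]
We have $CY=Y$ and $Y\theta=0$. The Lyapunov equation gives $\lag Y,G\Omega^{-1}-\diag(a)\rag=0$. Therefore
\[
\lag Y,E\rag=\|Y\Omega^{-1/2}\|_F^2+\big\lag Y\Omega^{-1/2},\ (X-M')\Omega^{-1/2}+\diag(a-\tilde a)\Omega^{1/2}+F\Omega^{1/2}\big\rag .
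\]
Each of the last three matrices has Frobenius norm $\Op(\varepsilon)$. For the first, this is~\eqref{eq:close}. For the second, Lemma~\ref{lem:head}(a) bounds the squared norm by $\Op(\sum_{k\in R}\omega_k^3\delta^4)\prec\kappa\delta^2$. For the third, use Lemmas~\ref{lem:frob} and~\ref{lem:cont}. It follows that $\|Y\Omega^{-1/2}\|_F\prec\varepsilon$.

With~\eqref{eq:close}, this proves the bound for $M$ and for the head columns of $\bar Z$, which are those of $X\Omega^{-1}$. The tail columns of $G$ vanish. By~\eqref{eq:col} and~\eqref{eq:tailsum},
\[
\sum_{k\in T}\|\bar z_k\|^2\prec\varepsilon^2+\kappa^2\delta^2/K\prec\varepsilon^2 .
\]
Finally, $V^\top V=A^\top X=\Theta X-E^\top X/K$ and $\|X^\top e_k\|=\|Me_k\|$. So $\|V^\top V-X\|_F\prec\varepsilon$, which gives the bound for the second Gram matrix. \qed

\subsection{Limiting case: Proof of Corollary~\ref{cor:sqrt}}

We have $\kappa=O(1)$ and $\Lambda=K^{o(1)}$. The counting hypothesis gives $\varepsilon^2=O(\log K/K)$. So the errors in Theorem~\ref{thm:main}(d) tend to zero. Put $\alpha=a-L\one_R$. On the head, $\alpha_k=\log((s_k-1+1/K)/s_k)+O(1)$, so the counting hypothesis also gives $\|\alpha\|^2=O(r)$.

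Let $G_0=(\sum_{k\in R}\omega_k)(\diag(\pi)-\pi\pi^\top)$ and $G_1=\Pi\diag(\alpha)\Omega\Pi$. Then $G_0=\Pi G_0\Pi$ and $G_0B=\Pi$. Since $\Pi=\diag(\one_R)-\one_R\one_R^\top/r$, both $G_1B-\Pi\diag(\alpha)\Pi$ and $G_1-\diag(\alpha)\Omega$ have Frobenius norm $O(\|\alpha\|/\sqrt r)=O(1)$. Thus $LG_0+G_1$ solves the Lyapunov equation up to $O(1)$. Since $B\succeq\Pi/\kappa$, we obtain
\[
\|G-(\diag(a)-L\pi\one_R^\top)\Omega\|_F=O(1).
\]
This proves the first claim. The head entries of $L\pi\one_R^\top\Omega$ have order $L/r$, and $L\to\infty$. By Markov's inequality, for all but $o(r^2)$ pairs we have $\bar Z_{jk}\sim-L\pi_j$, and both Gram matrices satisfy $\Gamma_{jk}\sim-L\pi_j\omega_k$, $\Gamma_{jj}\sim L\omega_j$ and $\Gamma_{kk}\sim L\omega_k$. The formula for the cosines follows. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

Take four clusters, indexed by $i,l\in\{0,1,2,3\}$, with $m=K/4$ classes each. In this subsection, $s$ and $\theta$ list one value per cluster, and $\Sigma,\Theta,C$ are $4\times4$. Put
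\[
u=(-3,1,1,1)^\top,\quad t=(0,-1,0,1)^\top,\quad g=(0,1,-2,1)^\top,\quad s=\big(\tfrac{\sqrt8}3,\tfrac83,\tfrac83,\tfrac83\big)^\top+\epsilon t .
\]
The vectors $u,t,g$ form an orthogonal basis of $\one^\perp$, and $\theta=(\sqrt8/3,1,1,1)^\top$. We will fix a small rational $\epsilon>0$. The class sizes $(N\lambda_Z)^2s_i^2$ are then integers for a suitable value of $N\lambda_Z$. We have $r=3m$, and the stated bounds on the sizes hold.

\paragraph{Reduction to a $4\times4$ problem.}
By Theorem~\ref{thm:HL}, for $j$ in cluster $i$ and $k$ in cluster $l$ we can write
\[
P_{jk}=\nu_l1_{\{j=k\}}+Q_{il}/(ms_l),\qquad \nu_l<1 .
\]
On vectors with sum zero supported in cluster $l$, the matrix $A$ acts as the scalar $s_l(1-\nu_l)>0$, and $X$ acts as a scalar with the sign of $\nu_l$. So~\eqref{eq:kkt} forces $s_l(1-\nu_l)=\theta_l$. On vectors that are constant on each cluster, $A$ acts as $\Theta-Q$. The rank of $\bar Z$ is at most the multiplicity of the singular value $1$ of $A$. It therefore suffices to show that the second singular value of $\Theta-Q$ is below $1$, for then $\rank\bar Z\le3(m-1)+1=r-2$.

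Condition~\eqref{eq:kkt} is also the first-order condition of the concave dual problem. That problem maximizes the sum of the column entropies of $P$, weighted by $n_k/(N\lambda_Z)^2$, minus the conjugate of the bias penalty, over column-stochastic $P$ with $\|A\|\le1$. On matrices of the above form, its feasible set is
\[
\mathcal Q=\{Q:\ Q_{il}\ge0,\ Q^\top\one=\theta,\ \|\Theta-Q\|\le1\}.
\]
Its objective, divided by $m$ and up to an additive constant, is
\[
f(Q)-\frac{\|(\Theta-Q)s\|^2}{2m\lambda_b\|s\|^2}+o(1),\qquad f(Q)=-\sum_{i,l}s_lQ_{il}\log Q_{il},
\]
uniformly on the compact set $\mathcal Q$ as $m\to\infty$. Now $m\lambda_b\to0$ and $f$ is strictly concave. So $Q$ converges to the maximizer $Q^*$ of $f$ on $\mathcal Q\cap\{Qs=\Theta s\}$, provided this set is nonempty. We construct $Q^*$ and show that the second singular value of $\Theta-Q^*$ is below $1$.

\paragraph{A candidate solution.}
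For $x\perp\one$, consider the matrix scaling equations
\begin{equation}\label{eq:sink}
\log Q_{il}=\alpha_i+\alpha_l'+\epsilon x_ih_l,\qquad h=\Sigma^{-1}(\Theta-Q)^\top x,\qquad Q^\top\one=\theta,\qquad Qs=\Theta s .
\end{equation}
At $\epsilon=0$, they are solved by $Q_0=p\theta^\top$ with $p=(1,3,3,3)^\top/10$. For a positive matrix, the linearized map from $(\alpha,\alpha')$, modulo the trivial shift, to pairs of marginals with equal totals is invertible. The implicit function theorem thus gives a smooth solution $Q(\epsilon,x)$ for small $\epsilon$ and bounded $x$.

Let $A_0=\Theta-Q_0$ and $c=\theta^\top s=80/9$. Direct computation gives
\[
A_0^\top t=t,\qquad A_0^\top g=g,\qquad A_0^\top u=\tfrac25\Theta(-9,1,1,1)^\top,\qquad A_0\theta=-u/6 .
\]
In particular, $A_0A_0^\top=C$. Let $\Sigma_0$ be $\Sigma$ at $\epsilon=0$. Put $h^0=\Sigma_0^{-1}A_0^\top x$, $B_1=\diag(p)-pp^\top$ and $B_2=C\Sigma_0^{-1}A_0^\top$. Differentiating~\eqref{eq:sink} gives
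\begin{equation}\label{eq:Q1}
Q=Q_0+\epsilon\big[t\theta^\top/c+(B_1x)(A_0^\top h^0)^\top\big]+O(\epsilon^2).
\end{equation}
Let $S=C-(\Theta-Q)(\Theta-Q)^\top$, so that $S\one=0$. Then $S=\epsilon S_1(x)+O(\epsilon^2)$, where
\[
S_1(x)=\mathcal L(xx^\top)-\frac{tu^\top+ut^\top}{6c},\qquad\mathcal L(Y)=B_1YB_2+B_2YB_1 .
\]
In the normalized basis $\hat u,\hat t,\hat g$, we have $B_1=\diag(\frac3{25},\frac3{10},\frac3{10})$ and $B_2=\diag(\frac{15}{16},\frac38,\frac38)$. So $\mathcal L$ multiplies each entry by a positive number. This number is $9/40$ on the diagonal and $261/800$ in position $(\hat u,\hat t)$. Choose $\zeta>0$ with $441\zeta^2/800=\|u\|\|t\|/(6c)$, and let $x^0=\zeta(\hat u+\hat t)$. Then
\[
S_1(x^0)=\tfrac9{40}\zeta^2vv^\top,\qquad v=\hat u-\hat t\perp x^0 .
\]
The Jacobian of $x\mapsto S_1(x)x$ at $x^0$ has the quadratic form
\[
y\mapsto y^\top S_1(x^0)y+\tfrac12\lag\mathcal L(Y),Y\rag,\qquad Y=x^0y^\top+y(x^0)^\top,
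\]
which is positive definite on $\one^\perp$. The implicit function theorem, applied to $Sx/\epsilon$, gives $x=x^0+O(\epsilon)$ with $Sx=0$. We use this $x$ from now on.

\paragraph{The other singular values.}
We have $v^\top Sv=\frac9{10}\zeta^2\epsilon+O(\epsilon^2)$ and $Sg=O(\epsilon^2)$. By~\eqref{eq:Q1}, $Q^\top g=O(\epsilon^2)$. For $i,l\ge1$, it also gives $\log Q_{il}=\log\frac3{10}+\epsilon\psi_{il}+O(\epsilon^2)$. Here $\psi_{il}$ is affine in each of $t_i$ and $t_l$, and the coefficient of $t_it_l$ is $\zeta'=3\zeta^2/16$. By~\eqref{eq:sink},
\[
g^\top(\log Q)g=\epsilon(g^\top x)(g^\top h)=O(\epsilon^3).
\]
Expand the exponential to second order, and use $\sum_ig_i=\sum_ig_it_i=0$ and $\sum_ig_it_i^2=2$. This gives
\[
g^\top Sg=2g^\top Qg-\|Q^\top g\|^2=\tfrac3{10}\epsilon^2\sum_{i,l}g_ig_l\psi_{il}^2+O(\epsilon^3)=\tfrac65\zeta'^2\epsilon^2+O(\epsilon^3).
\]
For small $\epsilon>0$, the form $S$ is therefore positive definite on the span of $v$ and $g$. Since $Sx=0$, the matrix $\Theta-Q$ has norm $1$, and its second singular value is below $1$.

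\paragraph{Optimality.}
Let $y=(\Theta-Q)^\top x=\Sigma h$, so that $\|y\|=\|x\|$. Let $Q'\in\mathcal Q$ satisfy $Q's=\Theta s$. In the gradient inequality for the concave function $f$, the terms with $\alpha$ and $\alpha'$ cancel, because $Q$ and $Q'$ have the same marginals. What remains is
\[
f(Q')-f(Q)\le-\epsilon\,x^\top(Q'-Q)y=\epsilon\big(x^\top(\Theta-Q')y-\|x\|^2\big)\le0 .
\]
Hence $Q=Q^*$, and the proof is complete. \qed

\end{document}
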